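# The Redundancy of Fixed-Order Interactive Coding for Short Markovian Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simulation of a binary first-order Markovian protocol of length $n$ over binary symmetric channels with crossover probability $\varepsilon$, by schemes with a fixed length and a fixed speaking order. Letting $n$ grow at fixed $\varepsilon$, Ben-Yishai, Shayevitz and Kim obtained the rate $1-\Theta(h(\varepsilon))$, and later the Shannon capacity $1-h(\varepsilon)$. We show that Shannon's constant is out of reach unless the protocol is long. Let $\varepsilon\to0$ with $n=\varepsilon^{-\alpha+o(1)}$ and $n\varepsilon\to\infty$, and let $\kappa$ be the least constant for which the rate $1-(\kappa+o(1))h(\varepsilon)$ is attainable with vanishing error. One-way communication attains $\kappa=1$ for every $\alpha\ge1$. For Markovian protocols we prove that $\kappa>1$ if $\alpha<2$ and $\kappa=1$ if $\alpha>2$. For a uniformly random protocol and $1\le\alpha\le3/2$, we find the exact value $\kappa=3/2$. For $\alpha<2$ we also give a scheme that simulates every Markovian protocol with constant $(1+\sqrt5)/2$.

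## I. Introduction

Alice and Bob take turns sending bits, and each bit is a reply to the one before it. Their *clean transcript* $T=(T_1,\dots,T_n)$, with $n$ even, is given by
$$T_t=f_t(T_{t-1}),\qquad T_0=0,$$
where $f_t:\{0,1\}\to\{0,1\}$. Alice knows only $a=(f_1,f_3,\dots)$ and Bob knows only $b=(f_2,f_4,\dots)$. The pair $F=(a,b)$ is a (first-order) *Markovian protocol*.

The parties are connected by independent binary symmetric channels with crossover probability $\varepsilon$, and both wish to output $T$. A *scheme* consists of $N$ channel uses, or *slots*, and has rate $n/N$. As in [3], both $N$ and the speaker in each slot are fixed in advance. Shared randomness is allowed.

Coding for interactive protocols began with Schulman [4]. For alternating protocols, Kol and Raz [5] achieved the rate $1-O(\sqrt{h(\varepsilon)})$, where $h$ is the binary entropy function, and Haeupler [6] achieved $1-O(\sqrt\varepsilon)$. Haeupler and Velingker [7] reached $1-O(h(\varepsilon))$ for protocols with long messages. The converses of [5] and of Efremenko, Kol, Paramonov and Saxena [8] separate interactive from one-way communication, but their hard protocols are neither alternating nor Markovian.

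Markovian protocols were introduced by Ben-Yishai, Shayevitz and Kim [1]. Their main scheme runs the protocol over the noisy channels and then repairs it, and its closed-form rate expands to $1-(4+o(1))h(\varepsilon)$. The same authors later attained $1-h(\varepsilon)$ by simulating many parts of the protocol in parallel [2]. With Oshman, they extended this to all two-state protocols [3]. These results let $n\to\infty$ at fixed $\varepsilon$, and the only converse they give for Markovian protocols is the one-way bound.

Here we ask how far the constant in front of $h(\varepsilon)$ can be lowered at a given length. For one-way communication, a random linear code attains the constant $1$ as soon as $n\varepsilon\to\infty$. We show that Markovian protocols need a length of about $\varepsilon^{-2}$.

### A. Short Markovian Protocols

Logarithms are binary, bits are added over $\mathbb{GF}(2)$, and $L=\log(1/\varepsilon)$, so that $h(\varepsilon)=(1+o(1))\varepsilon L$. All limits are taken along a sequence of pairs $(\varepsilon,n)$ with
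$$\varepsilon\to0,\qquad n\varepsilon\to\infty,\qquad \frac{\log n}{L}\to\alpha\in[1,\infty).\tag{1}$$

A constant $\kappa$ is *achievable* if there are schemes with $N\le n+(\kappa+o(1))\,nh(\varepsilon)$ and vanishing error probability. We write $\kappa_{\max}$ for the infimum of the achievable constants when the error probability is maximized over protocols. We write $\kappa_{\rm avg}$ for the infimum when it is averaged uniformly over all $4^n$ protocols. Clearly $\kappa_{\rm avg}\le\kappa_{\max}$.

### B. Main Result

**Theorem 1.** *Assume (1), and consider schemes with a fixed length and speaking order. If $1\le\alpha<2$, then*
$$\min\left\{\tfrac32,\,3-\alpha\right\}\le\kappa_{\rm avg}\le\tfrac32,\qquad \kappa_{\rm avg}\le\kappa_{\max}\le\tfrac{1+\sqrt5}{2}.$$
*If $\alpha>2$, then $\kappa_{\rm avg}=\kappa_{\max}=1$.*

Thus $\alpha=2$ is the threshold for attaining Shannon's constant under either error criterion. For the average error, the bounds also meet on a whole range below the threshold.

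**Corollary 1.** *In the setting of Theorem 1 with $1\le\alpha\le3/2$, the optimal rate for a uniformly random Markovian protocol is*
$$1-\left(\tfrac32+o(1)\right)h(\varepsilon).$$

We do not determine $\kappa_{\rm avg}$ for $3/2<\alpha\le2$, or $\kappa_{\max}$ for $\alpha\le2$.

The intuition is as follows. Bob needs about $L$ bits to locate each error that reaches him. If he has already replied, his reply is wrong half of the time, and then Alice must locate the error too. He can avoid this by waiting for a parity check, which comes about once in $1/\varepsilon$ slots, and working on other parts of the protocol meanwhile. But each additional part costs redundancy, and the total redundancy is only about $n\varepsilon$.

Section II proves the upper bounds of Theorem 1 with two schemes. Section III proves the lower bounds, which are our main contribution.

## II. Coding Schemes

Write $f_t(x)=f_t(0)+s_tx$. Following [1], position $t$ is *stuck* if its slope $s_t$ is $0$, and *linear* otherwise. Positions beyond $n$ count as stuck.

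### A. Scheme A: Precoding and Repair

Let $\alpha<2$. We keep the run-then-repair plan of [1], and add a precoder that confines many errors to the party who receives them. Only the other errors are reported back.

Let $D=\lceil L^{1/4}\rceil$. Each party announces a *lag* from $\{1\}\cup\{2,4,6,\dots,2D\}$. The parties then make a first pass of $n$ alternating slots, with noise $Z_1,\dots,Z_n$. Let $\ell(i)$ be the lag of the party who listens in slot $i$. Each party has a copy of every past slot, either sent or received, and the two copies of slot $i$ differ by $Z_i$.

In slot $t$, the speaker applies $f_t$ to its estimate of $T_{t-1}$, adds its copies of all slots $i$ with $i+\ell(i)=t$, and sends the result. The listener adds its own copies of those slots to the received bit, and takes this as its estimate of $T_t$. The estimation error satisfies
$$d_t=s_td_{t-1}+Z_t+\sum_{i:\,i+\ell(i)=t}Z_i,\qquad d_0=0.$$
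Let $\chi_i$ be the indicator of the interval that starts at $i$ and ends just before the first stuck position after $i$. On $[1,n]$, the recursion gives
$$d=\sum_{i:\,Z_i=1}\left(\chi_i+\chi_{i+\ell(i)}\right).\tag{2}$$

Call slot $i$ *harmless* if either of the following holds, and *exposed* otherwise:

- $\ell(i)=1$ and $s_{i+1}=1$;
- $\ell(i)$ is even and $s_{i+1}=s_{i+\ell(i)+1}=0$.

The listener of slot $i$ owns these slopes. The term of a harmless error in (2) is supported on $\{i\}$ in the first case and on $\{i,i+\ell(i)\}$ in the second. It therefore affects only that listener's estimates.

Each party chooses the lag that minimizes the number of exposed slots it receives. Suppose a fraction $\theta$ of its functions is stuck. Lag $1$ exposes a fraction $\theta+o(1)$ of these slots. For even lags, let $v_j$ indicate that its $j$th function is stuck, with $v_j=0$ outside $[1,n/2]$. By Cauchy–Schwarz,
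$$\frac{(D\theta n/2)^2}{n/2+D}\le\sum_j(v_{j+1}+\dots+v_{j+D})^2\le\frac{Dn}2+D^2\max_{1\le m<D}\sum_jv_jv_{j+m}.$$
So some lag $2m$ makes a fraction at least $\theta^2-o(1)$ harmless. The exposed fraction is thus at most $\min\{\theta,1-\theta^2\}+o(1)\le\varphi+o(1)$. Here we may take $\varphi=(\sqrt5-1)/2$ for every protocol, and $\varphi=1/2$ with probability $1-o(1)$ for a random one.

The repair has four steps. Each is allotted a fixed number of slots, which suffices with probability $1-o(1)$.

1. Each party sends a syndrome of its first-pass transmissions, from which the other recovers its incoming errors. The likely error patterns in each direction number $2^{(1+o(1))n\varepsilon L/2}$. Random parity checks therefore achieve this with $(1+o(1))n\varepsilon L$ bits in total.

2. Each party announces the errors in its exposed incoming slots. This takes $(\varphi+o(1))n\varepsilon L$ bits in total.

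3. For each announced error $i$, the parties exchange their slopes in $(i,i+D^2]$. This takes $O(n\varepsilon D^2)=o(n\varepsilon L)$ bits. It determines the term of $i$ in (2), unless $(i,i+\ell(i)]$ contains a stuck position and $(i+\ell(i),i+D^2]$ does not. Call such a slot *long*.

4. For each announced error in a long slot $i$, each party sends its first stuck position after $i+\ell(i)$, using $O(L)$ bits. A long slot lies at most $2D$ places before a stuck position that is followed by $D^2-2D$ linear ones. Hence there are $O(n/D)$ long slots, and by Markov's inequality this step takes $o(n\varepsilon L)$ bits.

Each party now knows every term of (2) that affects its estimates. It corrects the estimates and applies its own functions to obtain $T$.

Outside the first pass the scheme uses $O(n\varepsilon L)$ slots. They need no protection, since the probability that any of them is corrupted is $O(n\varepsilon^2L)=o(1)$. The constant $1+\varphi$ is therefore achievable, which gives both upper bounds for $\alpha<2$.

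### B. Scheme B: Parallel Simulation

For $\alpha>2$ we use the scheme of [2, Sec. V]. Only the choice of parameters is ours. Let $m=\lceil L^2/\varepsilon\rceil$. After padding with fewer than $2m$ functions, split the protocol into $m$ blocks of equal even length.

1. The parties exchange their last stuck positions in each block. They then exchange their sums of $f_t(0)$ from the block's last stuck position to its end, or over the whole block if it has none. This determines the last bit of every block, using $O(mL)$ bits.
2. They run all blocks in parallel, exchanging $m$ bits at a time.

All data are sent in $m$-bit packets. With $\delta=L^{-1/4}$, each packet is protected by a linear code of length $m'=\lceil m+(1+2\delta)mh(\varepsilon)\rceil$. A codeword suffers more than $(1+\delta)\varepsilon m'$ errors with probability at most $\exp(-L^{3/2}/3)$. The remaining error patterns number at most $2^{(1+\delta)m'h(\varepsilon)}$. So $m'-m$ random parity checks identify the pattern except with probability $2^{-\Omega(\delta mh(\varepsilon))}\le 2^{-L^2}$.

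There are $2^{O(L)}$ packets, so the total error probability vanishes. Since $mL=o(n\varepsilon)$, we obtain $N=n+(1+o(1))nh(\varepsilon)$.

## III. Analysis of an Arbitrary Scheme

The lower bounds in Theorem 1 follow from the next result.

**Theorem 2.** *Assume (1), and let $\gamma=\min\{\frac12,\max\{2-\alpha,0\}\}$. Schemes with a fixed length and speaking order, and with vanishing average error probability, satisfy*
$$N-n\ge(1+\gamma-o(1))\,n\varepsilon L.$$

Let $F$ have the uniform distribution $\mu$, and let $r=N-n$. Fixing the randomness, we may assume that the scheme is deterministic. We may also assume $0\le r\le2n\varepsilon L$, since a shorter scheme can be padded and a longer one already satisfies the bound.

The proof has three ingredients. First, communication that reveals little beyond the transcript must reveal about equally much of the two inputs (Lemma 2). Second, in a window of slightly fewer than $1/\varepsilon$ slots, errors usually go unnoticed (Lemma 4). Third, these two facts force an error to leave a trace in its sender's view (Lemma 6). We prove the lemmas and then sum over windows.

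### A. A Balance Inequality

Let $O_t=f_t(1+T_{t-1})$ be the entry of $f_t$ that the transcript does not use. The map $F\mapsto(T,O)$ is a bijection onto $\{0,1\}^{2n}$. Set
$$c=\tfrac12(1-1/L),\qquad\Lambda=L(1+\ln n)=O(L^2).$$

**Lemma 1.** *Let a bit $S$ and a function $f:\{0,1\}\to\{0,1\}$ have any joint law $P$. Put $v=f(S)$ and $w=1-H(f(1+S)\mid S,v)$. For large $n$,*
$$I(S;f)\ge c\,[H(S)-H(v|S)]-\Lambda w-1/n.$$

*Proof.* If some value of $S$ has probability below $n^{-2}$, then $H(S)\le1/n$ and the claim is trivial. Assume otherwise.

Let $\tilde P$ keep the law of $(S,v)$ and make $f(1+S)$ an independent fair bit. Let $f'$ be $f$ with this entry flipped. Under $\tilde P$, the functions $f$ and $f'$ have the same law, and $H(f,f')=H(S,v)+1$. Their slopes are complementary fair bits, so $I(f;f')\ge1$. Thus $2H(f)\ge H(S,v)+2$, and
$$\tilde I:=I_{\tilde P}(S;f)=H_{\tilde P}(f)-H(v|S)-1\ge\tfrac12[H(S)-H(v|S)].$$

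It remains to show that $I_P(S;f)\ge(1-1/L)\tilde I-\Lambda w$. This inequality is homogeneous, so we work in nats. Let $\rho=\tilde P(S|f)/P(S)\le n^2$. Nonnegativity of divergence gives $I_P(S;f)\ge\mathbb E_P\ln\rho$. We use the inequality
$$\rho\ln^2\rho\le(2+\max\{\ln\rho,0\})(\rho\ln\rho-\rho+1).$$
For $\rho\le1$, the right side minus the left has derivative $-\ln^2\rho$ and vanishes at $1$. For $\rho=e^u\ge1$, it equals $e^u(u-2)+u+2\ge0$. Averaging over the product of the marginals of $\tilde P$ yields $\mathbb E_{\tilde P}\ln^2\rho\le2(1+\ln n)\tilde I$.

Pinsker's inequality, applied for each $(S,v)$, gives $\chi^2(P\|\tilde P)\le2w$. By Cauchy–Schwarz,
$$\mathbb E_P\ln\rho\ge\tilde I-2\sqrt{(1+\ln n)\,w\tilde I}\ge(1-1/L)\tilde I-\Lambda w.\qquad\blacksquare$$

**Lemma 2.** *Let $(X,F)$ have any joint law, and let $w=n-H(F|T,X)$. For large $n$,*
$$\min\{I(X;a),\,I(X;b)\}\ge c\,I(X;F)-(\Lambda+1)w-2I(a;b|X)-4.$$

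*Proof.* Write $F^t=(f_1,\dots,f_t)$, and let $E_t=(f_{t-2},f_{t-4},\dots)$ be the earlier functions of the owner of $f_t$. Define
$$\psi_t=H(T_t|X,F^{t-1}),\qquad w_t=1-H(O_t|X,F^{t-1},T_t),$$
$$\lambda_t=H(f_t|X,E_t)-H(f_t|X,F^{t-1}),\qquad\delta_t=2\lambda_t+\Lambda w_t+1/n.$$
The chain rule gives
$$\sum_tw_t\le w,\qquad\sum_t\lambda_t=I(a;b|X),\qquad H(f_t|X,F^{t-1})=\psi_t+1-w_t.$$

Fix $t\ge2$, and put $V=F^{t-2}$, $S=T_{t-1}$ and $v=T_t$. We apply Lemma 1 to $(S,f_t)$ twice, conditionally on $(X,V)$ and conditionally on $V$. In both cases the parameter $w$ of that lemma averages to at most $w_t$.

Since $I(f_{t-1};f_t|X,V)\le\lambda_t$, we have $I(S;f_t|X,V)\le\lambda_t$ and $H(v|S,X,V)\le\psi_t+\lambda_t$. The first application therefore gives
$$c(\psi_{t-1}-\psi_t)\le\delta_t.\tag{3}$$
The second, together with $H(v|S,V)\ge\psi_t$ and $2c\le1$, gives
$$\begin{aligned}I(X;f_t|E_t)&\ge H(f_t|V)-(\psi_t+1-w_t)-\lambda_t\\&\ge I(S;f_t|V)+H(v|S,V)-\psi_t-\lambda_t\\&\ge c\,[H(S,v|V)-2\psi_t]-\delta_t.\end{aligned}$$
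Moreover, $I(X;f_{t-1},f_t|V)\le H(S,v|V)-\psi_{t-1}-\psi_t+w_{t-1}+w_t$. Hence
$$I(X;f_t|E_t)\ge c\,I(X;f_{t-1},f_t|V)+c(\psi_{t-1}-\psi_t)-w_{t-1}-w_t-\delta_t.$$

Sum this over all $t\ge2$ of one parity. The left side sums to at most $I(X;a)$ or $I(X;b)$, according to the parity. The pairs $(f_{t-1},f_t)$ cover all functions except possibly $f_1$ and $f_n$, so the first terms on the right sum to at least $c(I(X;F)-4)$. The differences $\psi_{t-1}-\psi_t$ sum to at least $-1$ over both parities, and (3) bounds those of the other parity. Collecting terms proves the lemma. $\blacksquare$

### B. Regular Windows

A party's *view* is its string of copies of the slots so far. A view is *consistent* with that party's input if each bit it sent is the one the scheme prescribes after the preceding bits. A *history* $\omega$ is the pair of views, and it determines the past noise. Given $\omega$, the protocol $F$ is uniform on a rectangle $\mathcal R(\omega)=A\times B$ and is independent of the future noise.

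Let $\mathcal T_\tau$ be the set of protocols with transcript $\tau$. It is a rectangle of measure $2^{-n}$. Call $F\in\mathcal R(\omega)$ *typical for* $\omega$ if its transcript $T$ satisfies
$$\mu(\mathcal R(\omega)\cap\mathcal T_T)\ge2^{-N-L}.$$
Typicality for a history implies typicality for all of its prefixes.

Let $\mathcal D_A$ be the set of complete views that are consistent with $a$ and make Alice output $T$. Define $\mathcal D_B$ likewise. Both sets are functions of $F$.

**Lemma 3.** *With probability $1-o(1)$, the final history $\omega$ satisfies $\mu(\mathcal R(\omega))\le2^{L-n}$, the protocol $F$ is typical for $\omega$, and $\log|\mathcal D_A|+\log|\mathcal D_B|\le r+2L$.*

*Proof.* Fix the noise. The final rectangles $\mathcal R$ partition the protocols into at most $2^N$ parts. Let $\mathcal S_\tau$ be the subset of $\mathcal R\cap\mathcal T_\tau$ on which both parties output $\tau$. These sets are rectangles, and their sides are disjoint in both coordinates. Cauchy–Schwarz gives $\sum_\tau\sqrt{\mu(\mathcal S_\tau)}\le\sqrt{\mu(\mathcal R)}$, and so
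$$\mathbb E\left[\mathbf 1_{\rm success}\sqrt{\frac{\mu(\mathcal R)}{\mu(\mathcal S_T)}}\right]\le1,\qquad\mathbb E\left[\frac{\mathbf 1_{\rm success}}{\sqrt{\mu(\mathcal S_T)}}\right]\le\sum_{\mathcal R}\sqrt{\mu(\mathcal R)}\le2^{N/2}.$$
Since $\mu(\mathcal S_T)\le2^{-n}$, Markov's inequality gives the first two claims.

If Bob speaks in $N_B$ slots, then $2^{N_B}$ complete views are consistent with $a$. Given $a$, the transcript is uniform on $2^{n/2}$ strings. Hence $\mathbb E|\mathcal D_A|\le2^{N_B-n/2}$. The symmetric bound and Markov's inequality give the last claim. $\blacksquare$

Divide the slots into *windows* of length
$$W=\left\lfloor 1/(\varepsilon L^2)\right\rfloor.$$
There are at least $n\varepsilon L^2\to\infty$ windows, and the last may be shorter.

Consider a window in which Alice has $W_A$ slots and Bob has $W_B$. Let $\omega$ be the history at its start, with $\mathcal R(\omega)=A\times B$. For a string $x$ filling the window, let $A_x\subseteq A$ contain the inputs with which $x$ is a consistent continuation of Alice's view. Define $B_x\subseteq B$ likewise, and set
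$$p(x)=2^{W_A}\frac{|A_x|}{|A|},\qquad q(x)=2^{W_B}\frac{|B_x|}{|B|}.$$
Both are probability densities with respect to a uniform $x$.

If the noise in the window is $z$, then Bob sees $x$ exactly when $F\in A_{x+z}\times B_x$. His view therefore has density $p(x+z)q(x)$.

The next lemma makes precise, in our setting, the principle that noticing errors requires redundancy; see [5] and [6, Sec. 3.2]. Its use of the Hellinger affinity follows the cut-and-paste method of [10].

**Lemma 4.** *There is $\delta=o(1)$ such that an expected fraction $1-o(1)$ of the windows start with a regular history $\omega$, meaning that:*

1. *Given $\omega$, with probability at least $1-\delta$, the protocol $F$ is typical for the history obtained by running the window without noise.*
2. *The densities $p(x)$, $q(x)$ and $p(x+z)q(x)$, for every $z$, are within total variation distance $\delta$ of uniform.*

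*Proof.* A window is noiseless with probability at least $1-\varepsilon W\to1$, independently of $(F,\omega)$. Property 1 thus follows from Lemma 3 and Markov's inequality.

For property 2, let $\beta(\omega,z)=\mathbb E_x\sqrt{p(x+z)q(x)}\le1$, with $x$ uniform. In an actual run, let $\omega_j,z_j,x_j$ be the initial history, the noise and Bob's view for window $j$. Let $\pi_j$ be the corresponding value of $p(x_j+z_j)q(x_j)$. Then $\mathbb E[\pi_j^{-1/2}\mid\omega_j,z_j]=\beta(\omega_j,z_j)$, so
$$\mathbb E\prod_j\frac{\pi_j^{-1/2}}{\beta(\omega_j,z_j)}=1.$$
The product $\prod_j\pi_j$ is $2^N$ times the measure of the final rectangle. By Lemma 3 and Markov's inequality, with probability $1-o(1)$,
$$\sum_j\log\frac1{\beta(\omega_j,z_j)}\le L+\frac{r+L}2=O(n\varepsilon L).$$
On this event, the average of $1-\beta(\omega_j,z_j)$ over the windows is $O(1/L)$. This average is bounded, so its expectation is $o(1)$. Since $z_j=0$ with probability $1-o(1)$, we get $\beta(\omega_j,0)=1-o(1)$ in an expected fraction $1-o(1)$ of the windows.

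In such a window,
$$\mathbb E_x(\sqrt p-\sqrt q)^2=\mathbb E_x(\sqrt{pq}-1)^2=2-2\beta(\omega,0)=o(1).$$
So both $p$ and $q$ tend to $1$ in probability. Their distances from uniform, $\mathbb E_x(1-p)^+$ and $\mathbb E_x(1-q)^+$, therefore tend to $0$. Finally, for every $z$,
$$\mathbb E_x\big(1-p(x+z)q(x)\big)^+\le\mathbb E_x(1-p)^++\mathbb E_x(1-q)^+.\qquad\blacksquare$$

### C. The Trace of a Single Error

We need a standard continuity bound.

**Lemma 5.** *Suppose two laws of $(\zeta,Y)$ have the same $\zeta$-marginal, and for each value of $\zeta$ their conditional laws of $Y$ are within total variation distance $\tau$. Then their values of $I(\zeta;Y)$ differ by at most $\tau H(\zeta)+1$.*

*Proof.* Write the two conditional laws as mixtures with a common component of weight $1-\tau$, selected by a coin independent of $\zeta$. Let $I_0$ be the mutual information under that component. Revealing the coin increases the mutual information by between $0$ and $1$. So both values lie between $(1-\tau)I_0-1$ and $(1-\tau)I_0+\tau H(\zeta)$. $\blacksquare$

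Set
$$M=n\varepsilon L^4,\qquad k=\max\left\{1,\left\lfloor L^{-2}\min\{W/M,\sqrt W\}\right\rfloor\right\}.$$
By (1), $\log k=(\gamma+o(1))L$.

In a full window with $W_A\ge W/L$, *select* Alice's first $k^2g$ slots, where $g=\lfloor W_A/k^2\rfloor$. If $W_A<W/L$, select none of them. Do the same for Bob. A fraction $1-o(1)$ of each full window is then selected. A party with any selected slots has at least $W/(2L)$ of them, and if $k\ge2$ it also has $kg\ge M$.

**Lemma 6.** *Condition on a regular history at the start of a full window. Suppose the window contains exactly one error, at a slot $J$ that is uniform among Alice's selected slots. Let $x$ and $y$ be Bob's and Alice's views of the window. Then, uniformly over such histories,*
$$H(x|F)\ge L-o(L),\qquad H(y|F)\ge\gamma L-o(L).$$
*The same holds with the parties exchanged.*

*Proof.* Given $F$, the view $x$ first departs from the noiseless continuation at slot $J$. So $H(x|F)=H(J)\ge\log(W/2L)$, which is the first claim.

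For the second claim we may assume $k\ge2$. Let $e_i$ denote the $i$th unit vector, so that $y=x+e_J$. Since $J$ is independent of $F$, and $(J,F)$ determines $y$,
$$H(y|F)=I(J;y,F)\ge I(J;x+e_J,b).\tag{4}$$

*An idealized law.* Let $Q$ be the law of $(x,b)$ when $b$ is uniform on $B$, Bob follows the scheme, and the bits he receives in the window are independent and fair. Under $Q$, the view $x$ has density $q$. Given $x$, the input $b$ is uniform on $B_x$, as it is in a real run. By regularity, $Q$ is within distance $2\delta$ of the real law of $(x,b)$ under any fixed noise.

Let $x^u$ denote the first $u$ bits of $x$. For a random $\zeta\in\{0,1\}^u$ independent of $(x,b)$, define
$$G_u(\zeta)=I_Q(\zeta;x^u+\zeta,b)=H_Q(x^u+\zeta\mid b)-H_Q(x^u\mid b).$$
For independent $\zeta$ and $\zeta'$, data processing gives
$$G_u(\zeta+\zeta')-G_u(\zeta')=I_Q(\zeta;x^u+\zeta+\zeta'\mid b)\le G_u(\zeta).\tag{5}$$
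This subadditivity is the inequality of Kaimanovich and Vershik [9].

*Many errors.* We claim that
$$G_u(\zeta)\ge\left(\tfrac12-o(1)\right)H(\zeta)\qquad\text{whenever }H(\zeta)\ge M.\tag{6}$$
Let $X$ be the first $u$ bits of the noiseless continuation, which is a function of $F$. Let $P^*$ be the uniform law on $A\times B$, conditioned on $F$ being typical for the history extended by $X$. This event has probability at least $1-\delta$. (See [11] for related changes of measure.)

Under $P^*$ and given $(T,X)$, the protocol is uniform on a set of at least $4^n2^{-N-L}$ elements. Therefore
$$n-H(F|T,X)\le r+L.$$
Before the conditioning, $a$ and $b$ are independent given $X$. Afterwards, their conditional mutual information is at most the divergence of $P^*$ from the unconditioned law, so
$$I(a;b|X)\le\log\tfrac1{1-\delta}\le1.$$

Take $\zeta$ independent of $F$, and put $Y=X+\zeta$. Conditioning on $Y$ in addition to $X$ changes neither of these two quantities. Also, $I(X;F|Y)=H(X|Y)=H(\zeta|Y)$. Applying Lemma 2 conditionally on $Y$, we obtain under $P^*$
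$$\begin{aligned}I(\zeta;Y,b)&=I(\zeta;Y)+I(X;b|Y)\\&\ge I(\zeta;Y)+cH(\zeta|Y)-O(n\varepsilon L^3)\\&\ge cH(\zeta)-o(M).\end{aligned}$$
The law of $(X,b)$ under $P^*$ is within $3\delta$ of the law of $(x^u,b)$ under $Q$. Lemma 5 now gives (6).

To return to a single error, divide Alice's selected slots, in time order, into $k$ *segments* of $kg$ slots. Divide each segment into $g$ *pieces* of $k$ slots. We bound separately, under $Q$, the information about the place of $J$ within its piece and the information about its segment.

*The place within a piece.* Choose one slot uniformly and independently from each of the $kg$ pieces, and let $\zeta$ be the sum of the corresponding unit vectors. Then $H(\zeta)=kg\log k\ge M$. By (5) and (6),
$$I_Q\big(J;x+e_J,b\mid\operatorname{piece}(J)\big)\ge\frac{G_W(\zeta)}{kg}\ge\left(\tfrac12-o(1)\right)\log k.\tag{7}$$

*The segment.* Fix a segment, and let $u$ be its last slot. Let $\zeta=\sum_i\xi_ie_i$, where $i$ runs over the segment and the $\xi_i$ are independent fair bits. Then $H(\zeta)=kg\ge M$, so (5) and (6) give
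$$\sum_iG_u(\xi_ie_i)\ge\left(\tfrac12-o(1)\right)kg.$$

Given $b$, the string $x^u$ is uniform on the continuations consistent with $b$. The unordered pair $\{x^u,x^u+e_i\}$ carries no information about $\xi_i$. If both of its members are consistent with $b$, then neither does $x^u+\xi_ie_i$. Hence
$$G_u(\xi_ie_i)\le Q\big(x^u+e_i\text{ is inconsistent with }b\big).$$

It follows that, with probability at least $\frac12-o(1)$, the string $x+e_J$ becomes inconsistent with $b$ by the end of the segment of $J$. It cannot become inconsistent before slot $J$. On this event, the time of the first inconsistency identifies the segment. Fano's inequality gives
$$I_Q\big(\operatorname{segment}(J);x+e_J,b\big)\ge\left(\tfrac12-o(1)\right)\log k-1.\tag{8}$$

The piece determines the segment. The chain rule, (7) and (8) therefore give
$$I_Q(J;x+e_J,b)\ge(1-o(1))\log k-1.$$
Since $H(J)\le L$, Lemma 5 transfers this bound to the real run with a loss of $o(L)$. Together with (4), this proves the second claim. Lemmas 2 and 4 are symmetric in the parties, so the argument also applies with their roles exchanged. $\blacksquare$

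### D. Summing over the Windows

*Proof of Theorem 2.* Let $\omega_j$ be the history at the start of window $j$, and let $U_j^A,U_j^B$ be the two views of that window. Set $K_j=\mathsf A$ if the window has exactly one error and it lies in a selected slot of Alice. Set $K_j=\mathsf B$ in the corresponding case for Bob, and $K_j=0$ otherwise. This variable is independent of $(F,\omega_j)$. Define
$$\iota_j^A=-\log\Pr(U_j^A\mid F,\omega_j,K_j)\ge0,$$
define $\iota_j^B$ likewise, and let
$$\Sigma=\sum_{j:\,K_j\ne0}(\iota_j^A+\iota_j^B).$$

Each selected slot holds the only error of its window with probability $\varepsilon(1-\varepsilon)^{W-1}=(1-o(1))\varepsilon$. By Lemma 4, the expected number of selected slots in windows with a regular initial history is $(1-o(1))n$. Lemma 6 therefore yields
$$\mathbb E\Sigma\ge(1+\gamma-o(1))\,n\varepsilon L.\tag{9}$$

For an upper bound, let $\nu(\cdot|F)$ be the uniform law on $\mathcal D_A$, or any law on views if $\mathcal D_A$ is empty. Factor $\nu$ into its conditional laws on successive windows. Each ratio
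$$\frac{\nu(U_j^A\mid U_1^A,\dots,U_{j-1}^A,F)}{\Pr(U_j^A\mid F,\omega_j,K_j)}$$
has mean at most $1$ given $(F,\omega_j,K_j)$. So the product of these ratios has mean at most $1$. When Alice succeeds, the product equals $2^{\sum_j\iota_j^A}/|\mathcal D_A|$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_j\iota_j^A\le\log|\mathcal D_A|+L.$$
The same holds for Bob. By Lemma 3, we thus have $\Sigma\le r+4L$ outside an event of probability $o(1)$.

If $K_j\ne0$, the noise in window $j$ is uniform on at most $W$ patterns, so $\iota_j^A+\iota_j^B\le2\log W\le2L$. Hence $\Sigma$ never exceeds $2L$ times the total number of channel errors. That number has second moment $O((n\varepsilon)^2)$. By Cauchy–Schwarz, the exceptional event contributes $o(n\varepsilon L)$ to $\mathbb E\Sigma$. Since $n\varepsilon\to\infty$, we conclude that
$$\mathbb E\Sigma\le r+o(n\varepsilon L).$$
Comparing this with (9) proves Theorem 2, and completes the proof of Theorem 1. $\blacksquare$
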